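# How much more can censored pairs count? Worst-case efficiency of conditional tie weighting under the null hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional tie weighting (CTW) uses a copula model to let censored pairs contribute to restricted win statistics. We ask how much precision another regular estimator could gain from the same model. We consider two components, independent censoring, no covariates and identical arms. The worst case is taken over censoring distributions and margins with a given probability $p$ of the first-priority event.

When both components are followed until censoring, the answer is governed by $\omega_0$, the smallest tie weight that the copula and $p$ allow. For the Clayton, Frank, Plackett and Gumbel families, the worst-case efficiency of CTW is at most $\omega_0$. For the Clayton family this bound is sharp within a universal factor, asymptotically exact as $\omega_0\to0$, and exact to first order as $\omega_0\to1$. The copula parameter may be known or estimated. As $p\to0$, CTW becomes uniformly efficient under a fixed Clayton, Frank or Plackett copula. Under a dependent Gumbel copula its worst-case efficiency is zero.

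When the first-priority event is terminal, the Clayton copula is known, and the nonfatal margin is estimated by the copula-graphic method, the worst-case efficiency at fixed $p$ has exact order $(1-\kappa)^2$, where $\kappa$ is Kendall's tau.

## 1 Introduction

Win statistics compare treated and control patients on outcomes ranked by clinical importance (Buyse, 2010; Pocock et al., 2012). In a heart failure trial such as HF-ACTION, hospitalization decides a comparison only if both patients survive to the restriction time, and censoring often conceals whether they do. The inverse probability of censoring weighted (IPCW) estimator of Cui et al. (2025) drops such pairs. Fang and Li (2026a) retain them, weighting each observed hospitalization comparison by a copula-based probability of survival. Their simulations show up to about threefold efficiency gains over IPCW for the net benefit.

These gains do not show how much information remains unused. Fang, Cao, Mao and Li (2026) order the pairwise score variances of three weighting schemes when the nuisance functions are known. Fang and Li (2026b) give a doubly robust estimator that is locally efficient when the joint outcome law is unrestricted. Neither result limits what can be achieved under the copula assumption on which CTW relies.

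The appropriate benchmark is the information bound of the copula model itself. Even without censoring, such bounds involve coupled Sturm–Liouville equations (Klaassen and Wellner, 1997). Pseudo-likelihood and empirical margins are known to be inefficient in general (Genest and Werker, 2002; Chen et al., 2006).

In this paper we compare CTW with that benchmark, uniformly over margins and censoring distributions. We work with two components, independent censoring and no covariates. The comparison is made at the null hypothesis, which determines local power. We derive a closed-form variance lower bound for the Clayton model, relate the worst-case efficiency of CTW to its smallest tie weight, and construct designs in which explicit estimators achieve the improvement. To our knowledge, these are the first efficiency bounds for CTW within its own model.

## 2 Conditional tie weighting and its information bound

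### 2.1 Restricted win estimands

Let $T_1$ and $T_2$ be the first- and second-priority event times, with survival functions $S_j=1-F_j=e^{-\Lambda_j}$. Fix a restriction time $\tau$. Two patients are compared on $T_1\wedge\tau$ and, if tied, on $T_2\wedge\tau$. The net benefit NB is the win probability minus the loss probability.

With censoring time $C\le\tau$, we observe $X_j=T_j\wedge C$ and $\delta_j=I(T_j\le C)$. We call this the *nonterminal scheme*. It is the scheme in the May 2026 version of Fang and Li (2026a). In the *terminal scheme*, adopted in their revision, $T_1$ also ends observation of $T_2$. We assume the following conditions.

- **(A1)** The arms are independent samples of size $n$ from the same distribution, without covariates.
- **(A2)** $C$ is independent of $(T_1,T_2)$, and $G(t)=\Pr(C\ge t)$ satisfies $G(\tau)>0$.
- **(A3)** $\Pr(T_1>u,T_2>t)=\mathcal C_\theta\{S_1(u),S_2(t)\}$, where $\mathcal C_\theta$ is a Clayton ($\theta>0$), Frank, Plackett or Gumbel ($\theta>1$) copula. Each $\Lambda_j$ is continuous, with $0<\Lambda_j(\tau)<\infty$.

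The statistical model gives each arm its own unspecified margins and, unless it is known, its own $\theta$. Under (A1), the log win ratio and log win odds are multiples of NB to first order, so all efficiency ratios apply to them as well.

### 2.2 The estimator

The tie weights are
$$R^>(u,t)=\Pr(T_1>\tau\mid T_1>u,T_2>t),\qquad R^=(u,t)=\Pr(T_1>\tau\mid T_1>u,T_2=t).$$
With primes marking the control arm, CTW averages the win kernel
$$\frac{\delta_1'I(X_1>X_1')}{(\widehat G\widehat G')(X_1')}+\frac{(1-\delta_1)(1-\delta_1')\,\delta_2'I(X_2>X_2')\,\widehat R^>(C,X_2')\,\widehat R'^{=}(C',X_2')}{(\widehat G\widehat G')(X_2')}$$
over all pairs and subtracts the corresponding average of losses.

Here $\widehat G$ is the reverse Kaplan–Meier estimator based on $(X_1,\delta_1)$. The margins are Nelson–Aalen estimators, and an unknown $\theta$ is estimated by a consistent root of the pseudo-likelihood equation (Shih and Louis, 1995). This is the original procedure with no covariates.

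### 2.3 Worst-case efficiency

Write $2V_{\rm ctw}$ for the asymptotic variance of $\sqrt n\,\widehat{\rm NB}$. Let $\ell$ range over the scores of one arm's event-time model, and let $\Psi(\ell)$ be the corresponding derivative of NB. Define
$$V_{\rm eff}=\sup_\ell\frac{\Psi(\ell)^2}{E\ell^2}=\sup_\ell\{2\Psi(\ell)-E\ell^2\}.\tag{1}$$
By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of every regular estimator is $N(0,2V_{\rm eff})$ convolved with another distribution.

Put $s=S_1(\tau)=1-p$, and define
$$S^*(t)=\Pr(T_1>\tau,T_2>t),\qquad \omega(t)=R^=(0,t),\qquad dF^*=-dS^*=\omega\,dF_2.$$
With time integrals taken over $[0,\tau]$, let
$$V_1=\int\frac{S_1^2}{G}\,dF_1,\qquad V_2=\int\frac{S^{*2}}{G}\,dF^*.$$
Thus $2V_1$ is the asymptotic variance of the first-priority contribution, which IPCW and CTW share.

For a fixed copula and fixed $p$, the infimum of the possible tie weights is
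$$\omega_0=\inf_{0<v<1}\partial_v\mathcal C_\theta(s,v).$$
It equals $(1-p)^{1+\theta}$ for the Clayton copula and zero for the Gumbel copula.

The *worst-case efficiency* $e$ is the infimum of $V_{\rm eff}/V_{\rm ctw}$ in the nonterminal scheme over all $(\Lambda_1,\Lambda_2,G)$ with $F_1(\tau)=p$. For the Gumbel family we restrict the infimum to laws at which CTW is asymptotically linear. For the other families this holds automatically.

## 3 Asymptotic efficiency

We first give a lower bound that requires no differential equation. For the Clayton copula, Kendall's tau is $\kappa=\theta/(\theta+2)$.

**Theorem 3.1.** *Under (A1)–(A3) with a Clayton copula, in either scheme and with $\theta$ known or unknown,*
$$V_{\rm eff}\ge(1-\kappa)^2V_1+\int\frac{S^{*2}\,\omega}{G}\,dF^*.\tag{2}$$
*For known $\theta$, the coefficient $(1-\kappa)^2$ cannot be increased in either scheme, and the coefficient one of the integral cannot be increased in the nonterminal scheme.*

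No regular use of censored pairs can therefore bring the variance below $(1-\kappa)^2$ times that of the first-priority comparison. Our main result locates CTW relative to the information bound.

**Theorem 3.2.** *Assume (A1)–(A3) and the nonterminal scheme, with $\theta$ known or estimated.*

*(a) For each of the four families, $e\le\omega_0$.*

*(b) There is a numerical constant $K$ such that, for every Clayton copula and every $p\in(0,1)$,*
$$e\ge\omega_0-K(1-\omega_0)^{3/2}\qquad\text{and}\qquad e\ge\omega_0\left\{1+\frac{K}{1+\log(1/\omega_0)}\right\}^{-1}.$$

For the Clayton family it follows that $\omega_0/(1+K)\le e\le\omega_0$. Moreover, uniformly in $(\theta,p)$,
$$\frac{e}{\omega_0}\to1\quad\text{as }\omega_0\to0,\qquad \frac{1-e}{1-\omega_0}\to1\quad\text{as }\omega_0\to1.$$
None of these bounds deteriorates as $G(\tau)\to0$.

**Corollary 3.3.** *In the setting of Theorem 3.2, fix $\theta$.*

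1. *For the Clayton copula, $1-e\sim(1+\theta)p$ as $p\to0$.*
2. *For the Frank and Plackett copulas, $p\le1-e\le K_\theta\,p$, where $K_\theta$ depends only on the copula.*
3. *For the Gumbel copula, $e=0$ for every $p$.*

Uniformity matters here. Under heavy late censoring, even a rare first-priority event can account for almost all of the variance. CTW remains nearly efficient in that case for the first three families.

In the terminal scheme, the marginal Nelson–Aalen estimator of $\Lambda_2$ is generally inconsistent. We replace it by the copula-graphic estimator (Zheng and Klein, 1995; Rivest and Wells, 2001), in the Clayton form
$$e^{\theta\widehat\Lambda_2(t)}-1=\theta\int_0^te^{\theta\widehat\Lambda_0}\,d\widehat\Lambda_{02}.\tag{3}$$
Here $\widehat\Lambda_{01}$ and $\widehat\Lambda_{02}$ are the cause-specific Nelson–Aalen estimators for $T_0=T_1\wedge T_2$, and $\widehat\Lambda_0$ is their sum. Let $e_T$ be the resulting worst-case efficiency relative to the terminal-scheme bound.

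**Theorem 3.4.** *Under (A1)–(A3) with a known Clayton copula,*
$$\frac{(1-\kappa)^2}{12}\le e_T\le\frac{4(1-\kappa)^2}{p^3}.$$
*For fixed $\theta$, $1-e_T\sim(1+\theta)p$ as $p\to0$.*

The first-order loss is thus the same in both schemes. At fixed $p$, the largest possible improvement grows exponentially in $\theta$ in the nonterminal scheme and quadratically in the terminal scheme. The proofs are in the Web Appendix.

## 4 Least favorable designs

Three designs establish the sharpness statements. Fix $0<u<\tau$, and let $C=\tau$ with probability $g$ and $C=u$ otherwise. The variances are computed in Web Appendix A5.

**Design 1.** All first-priority events within the horizon occur before $u$, while $\Lambda_2(u)=y_0>0$ and $\Lambda_2(\tau)=y_1>y_0$. The competing estimator substitutes the Nelson–Aalen margins into the copula formula for NB. An unknown $\theta$ is chosen to match the observed proportion free of both events at $u$.

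As $g\to0$ and then $y_1\downarrow y_0$, the competitor's variance divided by that of CTW tends to $\partial_v\mathcal C_\theta(s,e^{-y_0})$. The gain comes from second-priority events in patients who have already had the first-priority event.

**Design 2.** The copula is a known Clayton copula. Within the horizon, all second-priority events occur before $u$ and all first-priority events occur after $u$. The two schemes then give the same data.

The competitor starts from the hierarchical net benefit among patients with $C=\tau$. It subtracts their net benefit for $T_2\wedge u$ alone, and adds the same quantity computed from everyone. It uses no copula. As $g\to0$ and then $\Lambda_2(\tau)\to\infty$, its limiting variance ratio to CTW is at most $4(1-\kappa)^2/p^3$.

**Design 3.** Take Design 2 with $g=1$. In each arm, compute the observed proportion with both events minus the proportion fitted by the copula. The competitor subtracts optimal multiples of these differences from CTW. As $p\to0$ and then $\Lambda_2(\tau)\to0$, the relative variance reduction divided by $p$ tends to $1+\theta$.

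## 5 Discussion

Within the setting studied, a rare first-priority event leaves little room to improve CTW under a Clayton, Frank or Plackett copula, however heavy the censoring. Under the Clayton copula the room is measured by $\omega_0$. For example, $p=0.16$ and $\kappa=1/2$ give $\omega_0\approx0.59$, so some nonterminal designs permit a variance reduction of about 40%.

The designs are deliberately extreme and do not predict the loss in a typical trial. The zero efficiency for the Gumbel copula uses events observed after $T_1$, and we do not claim it when $T_1$ is death. The competitor in Design 1 also relies on the copula more heavily than CTW does.

We have not evaluated $K$, and we have not determined whether $e=\omega_0$ exactly for every Clayton copula. Fixed alternatives, covariates, longer hierarchies and an estimated $\theta$ in the terminal scheme remain open.

## References

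Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Statistics in Medicine*, 29, 3245–3257.

Chen, X., Fan, Y., and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. *JASA*, 101, 1228–1240.

Clayton, D. G. (1978). A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. *Biometrika*, 65, 141–151.

Cui, Y., et al. (2025). An IPCW adjusted win statistics approach in clinical trials incorporating equivalence margins to define ties. Preprint.

Fang, X., Cao, Z., Mao, L., and Li, F. (2026). Probabilistic index models for hierarchical survival outcomes. arXiv:2611.31624.

Fang, X., and Li, F. (2026a). Making censored pairs count: conditional tie weighting for win statistics with composite survival endpoints. arXiv:2605.26507 (May 2026; revised December 2026).

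Fang, X., and Li, F. (2026b). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.

Genest, C., and Werker, B. J. M. (2002). Conditions for the asymptotic semiparametric efficiency of an omnibus estimator of dependence parameters in copula models. In *Distributions with Given Marginals and Statistical Modelling*. Kluwer.

Klaassen, C. A. J., and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli*, 3, 55–77.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *JRSS B*, 44, 226–233.

Pocock, S. J., Ariti, C. A., Collier, T. J., and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *European Heart Journal*, 33, 176–182.

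Rivest, L.-P., and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *Journal of Multivariate Analysis*, 79, 138–155.

Shih, J. H., and Louis, T. A. (1995). Inferences on the association parameter in copula models for bivariate survival data. *Biometrics*, 51, 1384–1399.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zheng, M., and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 82, 127–138.

## Web Appendix A1. Scores and influence functions

We work in the control arm, since the treated arm differs only in sign. The scheme is nonterminal unless stated otherwise. Norms and inner products are in $L^2$, and $O_j=(X_j,\delta_j,C)$.

**Scores.** For bounded $a$ and $b$, perturb the hazards to $(1+\epsilon a)d\Lambda_1$ and $(1+\epsilon b)d\Lambda_2$. Put $\alpha(t)=\int_0^ta\,d\Lambda_1$ and $\beta(t)=\int_0^tb\,d\Lambda_2$. The marginal scores are
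$$m_1(a)=\delta_1a(X_1)-\alpha(X_1),\qquad m_2(b)=\delta_2b(X_2)-\beta(X_2).$$
The joint likelihood is the product of the marginal likelihoods and $e^L$, where
$$L=x+y+\log\{(-\partial_x)^{\delta_1}(-\partial_y)^{\delta_2}\mathcal C_\theta(e^{-x},e^{-y})\}$$
is evaluated at $x=\Lambda_1(X_1)$ and $y=\Lambda_2(X_2)$. The joint scores are therefore
$$\ell_1(a)=m_1(a)+\alpha(X_1)\partial_xL,\qquad \ell_2(b)=m_2(b)+\beta(X_2)\partial_yL,\qquad \ell_\theta=\partial_\theta L.$$
Let $\mathcal T$ be their closed span, omitting $\ell_\theta$ if $\theta$ is known.

The law of $O_j$ depends on neither $\theta$ nor the other margin. Hence $E(\ell_j\mid O_j)=m_j$, and the other two scores have mean zero given $O_j$. It follows that
$$\langle m_j(a),\ell_j(a')\rangle=\langle m_j(a),m_j(a')\rangle=\int aa'G\,dF_j,\qquad m_j\perp\ell_{3-j},\ \ell_\theta.\tag{4}$$
Let $\varepsilon_j=\sup_a\|\ell_j(a)-m_j(a)\|/\|m_j(a)\|$, so that $\|m_j\|\le\|\ell_j\|\le(1+\varepsilon_j)\|m_j\|$.

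Cauchy–Schwarz gives $S_1(t)\alpha(t)^2\le F_1(t)\int_0^ta^2dF_1$. Consequently,
$$GS_1\alpha^2\le F_1\|m_1(a)\|^2,\qquad E\alpha(C)^2\le(p/s)\|m_1(a)\|^2.\tag{5}$$
For nonnegative functions $u_0,u_1$, separating censored and uncensored observations likewise gives
$$E\big[\alpha(X_1)^2u_{\delta_1}\{\Lambda_1(X_1)\}\big]\le\|m_1(a)\|^2\Big\{\sup_x(1-e^{-x})u_0(x)+\int(1-e^{-x})u_1(x)\,dx\Big\},\tag{6}$$
where $x$ ranges over $[0,\Lambda_1(\tau)]$. Inequality (6) and the first inequality in (5) also hold for the second component.

**Derivative of the estimand.** Let $\Lambda^*=-\log(S^*/s)$. Each priority contributes $\int SS'(d\Lambda'-d\Lambda)$ to NB, with $(S,\Lambda)$ equal to $(S_1,\Lambda_1)$ or $(S^*,\Lambda^*)$. Thus, if $\zeta$ is the induced perturbation of $\Lambda^*$,
$$\Psi=\int S_1^2\,d\alpha+\int S^{*2}\,d\zeta.\tag{7}$$

**Influence function.** For the Clayton, Frank and Plackett families, the weights and pseudo-scores are smooth on compact sets of cumulative hazards. Taylor expansion and Hoeffding projection therefore give asymptotic linearity, as in Fang and Li (2026a). The influence function is the projection of the kernel at the true nuisance values, plus the linear effects of estimating them.

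The first-priority term is a Kaplan–Meier functional with influence function $m_1(S_1/G)$. Estimating $G$ has no first-order effect on the second-priority term, because under (A1) wins and losses resolved at any given time have equal means. The projection of that term is
$$\xi=(1-\delta_1)\Big\{\delta_2\frac{R^=(C,X_2)S^*(X_2)}{G(X_2)}-\int_0^{X_2}\frac{R^>(C,t)}{G(t)}\,dF^*(t)\Big\}.\tag{8}$$
Let $M$ be the counting-process martingale of the second component conditional on $O_1$. On $\{\delta_1=0\}$, multiplying its hazard by $R^=S^*$ gives $R^>dF^*$. Hence
$$\xi=(1-\delta_1)\int R^=(C,t)\frac{S^*(t)}{G(t)}\,dM(t),$$
and $\xi$ is orthogonal to every $m_1(a)$.

Every score has the form $\ell=m_1(a)+\int\sigma\,dM$, where $\sigma$ is the derivative of the log conditional hazard. Write $\sigma_0(C,t)$ for its value when $\delta_1=0$. Since $\Pr(\delta_1=0\mid C,T_2=t)R^=(C,t)=\omega(t)$, the martingale isometry gives
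$$\|\xi\|^2=\int\frac{S^{*2}}{G}E\{R^=(C,t)\mid C\ge t\}\,dF^*\in[\omega_0V_2,V_2],\tag{9}$$
$$\langle\xi,\ell\rangle=\int S^*\,E\{\sigma_0(C,t)\mid C\ge t\}\,dF^*.\tag{10}$$

Linear functionals of the Nelson–Aalen estimators have influence functions of the form $m_j(\cdot)$. That of $\widehat\theta$ is a multiple of $\ell_\theta$ plus two such terms (Shih and Louis, 1995). The influence function of CTW is therefore
$$\varphi=\xi+m_1(a)+m_2(b)+c\,\ell_\theta\tag{11}$$
for some bounded $a,b$ and scalar $c$, with $c=0$ if $\theta$ is known.

The kernel at the true nuisance values is unbiased throughout the model, and the nuisance estimators are regular. Differentiating along a submodel gives $\langle\varphi,\ell\rangle=\Psi(\ell)$ for every score. By (1),
$$V_{\rm ctw}-V_{\rm eff}=\operatorname{dist}(\varphi,\mathcal T)^2.\tag{12}$$

## Web Appendix A2. Proof of the inequality in Theorem 3.1

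For the Clayton copula, put $\bar x=\Lambda_1(\tau)$, $U=e^{\theta\bar x}$, and
$$\lambda(x,y)=\frac{e^{\theta y}}{e^{\theta x}+e^{\theta y}-1},\qquad B(x,y)=\lambda(y,x).$$
Given $O_1$ with $\Lambda_1(X_1)=x$, the second component has survival function $B^{1/\theta+\delta_1}$ and hazard $(1+\theta\delta_1)\lambda$ on the scale $y=\Lambda_2(t)$. The symmetric statement holds given $O_2$. Also $(S^*/s)^\theta=B(\bar x,\Lambda_2)$.

A perturbation of $\Lambda_2$ gives $\zeta=\lambda(\bar x,\Lambda_2)\beta$. Write $\zeta'=d\zeta/d\Lambda^*$. Every bounded $\zeta'$ arises from a bounded $b$, and $\Psi=\int S^*\zeta'\,dF^*$.

**Lemma A.** *For a perturbation of $\Lambda_2$, we have $\sigma=\zeta'-\mu\zeta$, where*
$$0\le\mu=\frac{\theta(U-e^{\theta x})}{e^{\theta x}+e^{\theta y}-1}\le\theta(U-1)e^{-\theta y}.$$
*For any $t_0\le C$ determined by $O_1$,*
$$E\Big\{\Big(\int_0^{t_0}\sigma\,dM\Big)^2\Bigm|O_1\Big\}\le E\{I(T_2\le t_0)\,\zeta'(T_2)^2\mid O_1\}.$$

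*Proof.* Use the time scale $v=\Lambda^*(t)$, on which $Y=e^{\theta y}-1=U(e^{\theta v}-1)$. The conditional hazard is
$$h(v)=(1+\theta\delta_1)\frac{U+Y}{e^{\theta x}+Y}.$$
Thus $h'/h=-\mu$, which gives $\sigma$. The conditional density $f$ satisfies $f'=-(\mu+h)f$, and $\mu'\le0$. Since $\zeta(0)=0$, integration by parts up to $v_0=\Lambda^*(t_0)$ yields
$$\int_0^{v_0}(\zeta'-\mu\zeta)^2f=\int_0^{v_0}\zeta'^2f-(\zeta^2\mu f)(v_0)+\int_0^{v_0}\zeta^2(\mu'-\mu h)f.$$
The last two terms are nonpositive. ∎

**Second margin.** Choose $\zeta'=S^*\omega/G$, and call the integral in (2) $J$. Then $\Psi(\ell_2)=J$, and Lemma A gives $\|\ell_2\|^2\le\int\zeta'^2G\,dF_2=J$.

**First margin.** A perturbation of $\Lambda_1$ gives $\zeta=\alpha(\tau)\{(S^*/s)^\theta-1\}$. By (7),
$$\Psi(\ell_1)=\int(S_1^2-\rho)\,d\alpha,\qquad \rho=\theta\int S^*(S^*/s)^\theta dF^*=\kappa s^2\big[1-\{S^*(\tau)/s\}^{\theta+2}\big].\tag{13}$$

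We now use the gamma frailty representation of the Clayton (1978) model. Given $\gamma\sim{\rm Gamma}(1/\theta,1)$, the components are independent with cumulative hazards $\gamma(e^{\theta\Lambda_j}-1)$. The relative perturbation of the first conditional hazard is $\tilde a=a+\theta\alpha$.

Choose $\tilde a=(1-\kappa)S_1/G$, which makes $\alpha\ge0$. Integration by parts gives
$$\Psi(\ell_1)\ge\int S_1^2\,d\alpha-\kappa s^2\alpha(\tau)=(1-\kappa)\int S_1\tilde a\,dF_1=(1-\kappa)^2V_1.$$
Observed scores are conditional expectations of the scores obtained when $\gamma$ is revealed. Hence $\|\ell_1\|^2\le\int\tilde a^2G\,dF_1=(1-\kappa)^2V_1$.

**Combining the directions.** With $\gamma$ revealed, the two scores are uncorrelated. Given the observed data, both are affine in $\gamma$ with nonpositive slopes, because $\alpha,\beta\ge0$. Their conditional covariance is therefore nonnegative. The total covariance formula, as in Louis (1982), gives $\langle\ell_1,\ell_2\rangle\le0$.

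Substituting $\ell_1+\ell_2$ into (1) proves (2). Making $\theta$ unknown or passing to the terminal scheme can only increase $V_{\rm eff}$. ∎

## Web Appendix A3. Proofs of Theorem 3.2(b) and Corollary 3.3

Let $z=(1+\theta)\bar x=\log(1/\omega_0)$ and $\eta=e^z-1\ge U-1$. In Steps 1–3, all constants, including those in $O(\cdot)$, are numerical.

**Step 1: joint and marginal scores.** We have $\partial_xL=-\theta\int B\,dM$. Given $O_1$, the variable $B^{1/\theta+\delta_1}$ evaluated at the uncensored second event is uniform. Hence $E\{(\partial_xL)^2\mid O_1\}$ is at most $\theta^2/(1+2\theta)\le\theta/2$ when $\delta_1=0$, and at most $\theta^2$ otherwise. By (6),
$$\|(1-\delta_1)(\ell_1-m_1)\|^2\le\frac z2\|m_1\|^2,\qquad \|\delta_1(\ell_1-m_1)\|^2\le\frac{z^2}2\|m_1\|^2.\tag{14}$$

By symmetry,
$$E\{(\partial_yL)^2\mid O_2\}\le\theta^2\{1-\lambda(\bar x,y)^{1/\theta+\delta_2}\}.$$
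Put $H(r)=\log\{1+(U-1)e^{-r}\}$, so that $H(\theta y)=-\log\lambda(\bar x,y)$ and $-H'(\theta y)=1-\lambda(\bar x,y)$. Substituting $t=H(r)$ gives
$$\int_0^\infty H(r)\,dr=\int_0^{\theta\bar x}\frac{t}{1-e^{-t}}\,dt\le z+\frac{z^2}2.\tag{15}$$
Apply (6) with $u_0(y)=\theta H(\theta y)$ and $u_1(y)=-\theta(1+\theta)H'(\theta y)$. The supremum is at most $\sup_r rH(r)\le\int H$. Since $(1+\theta)(1-e^{-r/\theta})\le1+r$, the integral is at most $H(0)+\int H$. Therefore
$$\varepsilon_1^2\le(z+z^2)/2,\qquad \varepsilon_2^2\le3z+z^2.\tag{16}$$

**Step 2: the first inequality.** Suppose $z$ is small. For any $b$, (5) and $|\zeta|\le|\beta|$ give
$$\int(\theta\eta e^{-\theta\Lambda_2}\zeta)^2G\,dF_2\le\theta^2\eta^2\|m_2(b)\|^2\int_0^\infty ye^{-2\theta y}dy=\frac{\eta^2}4\|m_2(b)\|^2.\tag{17}$$
Let $b_0$ correspond to $\zeta'=S^*/G$. By Lemma A,
$$\|\delta_1\ell_2(b_0)\|^2\le\int\frac{S^{*2}}G(1-\omega)\,dF_2\le\eta V_2,\qquad \|\ell_2(b_0)\|^2\le V_2/\omega_0.\tag{18}$$
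On the complementary event,
$$\xi-(1-\delta_1)\ell_2(b_0)=(1-\delta_1)\int\{(R^=-1)\zeta'+\mu\zeta\}\,dM.\tag{19}$$
This has norm $O(z)V_2^{1/2}$, by $1-R^=\le z$, (17) and (18).

Take $a,b,c$ from (11), and set $N^2=V_2+\|m_1(a)\|^2+\|c\ell_\theta\|^2$. Let $\bar\mu(t)$ be the mean of $\mu$ at $x=\Lambda_1(C)$, given $C\ge t$. By (10),
$$\Psi(\ell_2)-\langle\xi,\ell_2\rangle=\int S^*\bar\mu\,\zeta\,dF^*.\tag{20}$$
Taking the inner product of (11) with $\ell_2(b)$ and using (4), (17) and (20), we obtain
$$\|m_2(b)\|\le\frac\eta2V_2^{1/2}+\varepsilon_2\|c\ell_\theta\|=O(z^{1/2})N.\tag{21}$$
Equations (16), (18) and (19) also give $\|\xi-m_2(b_0)\|=O(z^{1/2})N$. Since $m_2(b_0)\perp\ell_\theta$, we have $\langle\xi,c\ell_\theta\rangle=O(z^{1/2})N^2$. Together with (9) and (21), this shows that
$$\|\varphi\|^2=N^2\{1+O(z^{1/2})\}.$$

Subtract the score $\ell_2(b_0)+\ell_1(a)+\ell_2(b)+c\ell_\theta$ from $\varphi$. By (14), (16), (19) and (21), what remains is
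$$-\delta_1\ell_2(b_0)-(1-\delta_1)\{\ell_1(a)-m_1(a)\}$$
plus a term of norm $O(z)N$. The two displayed terms have disjoint supports. Their sum has squared norm at most $\eta V_2+(z/2)\|m_1(a)\|^2\le\eta N^2$. Hence
$$\operatorname{dist}(\varphi,\mathcal T)\le\{z^{1/2}+O(z)\}N.\tag{22}$$
By (12), $1-e\le z+O(z^{3/2})$. This proves the first inequality for small $z$, and enlarging $K$ covers all other $z$.

**Step 3: the second inequality.** Theorem 3.1 gives $\omega_0V_2\le J\le V_{\rm eff}$. Cauchy–Schwarz in (10) then yields
$$\langle\xi,\ell\rangle^2\le V_{\rm eff}\,Q(\ell)^2,\qquad Q(\ell)^2=E\{\delta_2\,\sigma_0(C,T_2)^2\}.\tag{23}$$
We bound $Q$ for each type of score.

For $\ell_1$, we have $\sigma_0=-\theta\alpha(C)B$, with $B\le\min\{1,e^{\theta(\bar x-y)}\}$. By (5),
$$Q(\ell_1)\le\chi\|m_1\|,\qquad \chi^2=\theta^2(p/s)\min\{1,\bar x+1/(2\theta)\}.$$
With $r=\theta\bar x$, the quantity $\omega_0\chi^2$ is at most both $r(r+\tfrac12)e^{-r}$ and $r^2e^{-r}/\bar x^2$. One of $r$ and $\bar x$ is at least $z/2$, so $\omega_0\chi^2\le K/(1+z)^2$.

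For $\ell_2$, we have $\sigma_0=b+\theta(1-\lambda)\beta$. Since $\int_0^\infty\theta^2y\{1-\lambda(\bar x,y)\}dy=\int H$, equations (5) and (15) give $Q(\ell_2)\le(2+z)\|m_2\|$.

For $\ell_\theta$, we have $\sigma=\delta_1/(1+\theta)+\partial_\theta\log\lambda$, where $\partial_\theta\log\lambda=y(1-\lambda)-xB$. Both $y(1-\lambda)$ and $xB$ lie in $[0,x]$, so $|\sigma_0|\le\bar x$. Also,
$$-\theta\,\partial_\theta\log\lambda=\theta xe^{-\theta y}\lambda+\theta(x-y)(1-\lambda)\le2\log(1/\lambda),$$
because $\theta xe^{-\theta y}\lambda\le1-\lambda$ and $e^{\theta(x-y)}\le1/\lambda$.

Let $w=(1+1/\theta)\log(1/\lambda)$, the cumulative hazard of $T_1$ given $T_2$. On $\{\delta_1=1\}$ the last display gives $(1+\theta)\sigma\ge1-2w$. Condition on $(C,T_2)$ and consider two cases.

- If $w\le1/4$ at time $C$, then $\sigma=\sigma_0$ with probability at least $1/2$.
- Otherwise $\sigma\ge1/\{2(1+\theta)\}$ with probability at least $1-e^{-1/4}>1/5$.

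Since $\|\ell_\theta\|^2=E(\delta_2\sigma^2)$, it follows that $Q(\ell_\theta)^2\le(2+20z^2)\|\ell_\theta\|^2$.

Now take inner products of (11) with $\ell_\theta$, $\ell_1(a)$ and $\ell_2(b)$, in that order. Using $|\Psi(\ell)|\le V_{\rm eff}^{1/2}\|\ell\|$ with (4), (16) and (23), we get
$$\|c\ell_\theta\|\le K(1+z)V_{\rm eff}^{1/2},\qquad \|m_1(a)\|+\|m_2(b)\|\le\{K(1+z)^2+\chi\}V_{\rm eff}^{1/2}.$$
Finally, $\|\xi\|^2\le V_{\rm eff}/\omega_0$, so
$$(\omega_0V_{\rm ctw}/V_{\rm eff})^{1/2}\le1+K(1+z)^2e^{-z/2}+\omega_0^{1/2}\chi\le1+\frac{K'}{1+z}.$$
Squaring proves Theorem 3.2(b). ∎

**Proof of Corollary 3.3.** The Clayton and Gumbel statements follow from Theorem 3.2. So does $1-e\ge p$, because $\omega_0\le\int_0^1\partial_v\mathcal C_\theta(s,v)\,dv=s$.

For the remaining bound we may take $p$ small and let constants depend on the copula. The Frank and Plackett densities are smooth and positive on the closed unit square. Each $e^L$ is a value or an average of the density, so $L$ has bounded first and second derivatives. Also $1-\omega_0=O(p)$.

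When $\delta_1=0$, $L$ vanishes at $x=0$, and hence $\partial_yL=O(p)$. Therefore $E\{(\partial_yL)^2\mid O_2\}=O(p)$. Moreover, $\|\beta(X_2)\|\le2\|m_2(b)\|$, since $\|\delta_2b(X_2)\|=\|m_2(b)\|$. These facts, with (6) for the first component, give $\varepsilon_1^2+\varepsilon_2^2=O(p)$.

Let $b_1=S_2/G$. The two terms within the braces in (8) equal those of $m_2(b_1)$ up to factors in $[\omega_0^2,1]$. Since $\Pr(\delta_1=1\mid O_2)=O(p)$,
$$\|\xi-m_2(b_1)\|=O(p^{1/2})\|m_2(b_1)\|.$$
For this direction, $S^*\zeta=\omega S_2\beta\ge0$. Integration by parts gives
$$\langle\varphi,\ell_2(b_1)\rangle=S^*(\tau)^2\zeta(\tau)+2\int\zeta S^*dF^*\ge\omega_0^2\int S_2^2\,d\beta=\omega_0^2\|m_2(b_1)\|^2.$$
Thus $\|m_2(b_1)\|=O(\|\varphi\|)$, and $\varphi$ is within $O(p^{1/2})\|\varphi\|$ of $m_1(a)+m_2(b+b_1)+c\ell_\theta$.

By (4), these three terms have pairwise correlations at most $\varepsilon_1$ in absolute value, so each has norm $O(\|\varphi\|)$. Replacing each $m_j$ by $\ell_j$ shows that $\operatorname{dist}(\varphi,\mathcal T)^2=O(p)\|\varphi\|^2$. Equation (12) completes the proof. ∎

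## Web Appendix A4. Proof of the lower bounds on $e_T$ in Theorem 3.4

The CTW kernel uses $T_2$ only when $\delta_1=0$, so it is the same in both schemes. Its influence function is now $\varphi_T=\xi+m_1(a)+\nu$. Here $\xi$ and $m_1(a)$ are unchanged, and $\nu$ is the functional (20) applied to the influence function of (3).

**First margin.** The term $m_1(a)$ represents the functional $\Psi(\ell_1)-\langle\xi,\ell_1\rangle$. By (10) and (13), this functional is $\int D\,d\alpha$, where
$$D(v)=S_1(v)^2-\rho+\theta\int S^*(t)\,E\big[I(C\ge v)B\{\Lambda_1(C),\Lambda_2(t)\}\mid C\ge t\big]\,dF^*(t).\tag{24}$$
The last term lies in $[0,\rho]$, so $(1-\kappa)S_1^2\le D\le S_1^2$. Hence
$$(1-\kappa)^2V_1\le\|m_1(a)\|^2=\int\frac{D^2}{S_1^2G}\,dF_1\le V_1.\tag{25}$$

**Second margin.** Let $S_0=1-F_0$ be the survival function of $T_0$. Splitting according to whether $T_1>\tau$ gives
$$\int\frac{S^{*2}}G\,dF_0\le V_2+s^2\int\frac{dF_1}G\le V_1+V_2.\tag{26}$$
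Write $Y=e^{\theta\Lambda_2}-1$ and $W=e^{\theta\Lambda_1}$, so that $e^{\theta\Lambda_0}=W+Y$. Linearize (3). At $r\le t$, the perturbations of $d\Lambda_{01}(r)$ and $d\Lambda_{02}(r)$ enter that of $Y(t)$ with coefficients
$$\theta\{Y(t)-Y(r)\}\qquad\text{and}\qquad\theta\{W(r)+Y(t)\}.$$
Both lie in $[0,\theta(W+Y)(t)]$.

Now $\zeta$ is the perturbation of $Y$ divided by $\theta(U+Y)$, and $\bar\mu\le\theta(U-1)/(W+Y)$. In (20), each hazard increment at $r$ therefore has a nonnegative coefficient of at most
$$(1-s^\theta)\,\theta\int_r^\tau S^*(S^*/s)^\theta dF^*\le(1-s^\theta)S^*(r)^2.$$
The two cause-specific martingales are orthogonal, and $S^*\le S_0$. By (26),
$$\|\nu\|^2\le(1-s^\theta)^2\int\frac{S^{*4}}{S_0^2G}\,dF_0\le(1-s^\theta)^2(V_1+V_2).\tag{27}$$
Combining (9), (25) and (27) gives $V_{\rm ctw}\le4(V_1+V_2)$.

**Information.** Take $\zeta'=S^*/G$, so that $\Psi=V_2$. The terminal score is $\int_0^{X_1}\sigma\,dM$. By Lemma A and (26), its variance is at most $V_1+V_2$. With Theorem 3.1, this gives
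$$V_{\rm eff}\ge\max\Big\{(1-\kappa)^2V_1,\ \frac{V_2^2}{V_1+V_2}\Big\}\ge\frac{(1-\kappa)^2}3(V_1+V_2).$$
Hence $e_T\ge(1-\kappa)^2/12$.

**Small $p$.** For fixed $\theta$, equations (21) with $c=0$, (25) and (27) give $\|\varphi_T-\varphi\|=O(p)N$. Thus (22) also holds for $\varphi_T$.

The terminal estimator remains regular in the nonterminal experiment, so (12) applies to it with the nonterminal information bound. The terminal bound is at least as large. Therefore $1-e_T\le(1+\theta)p+O(p^{3/2})$. ∎

## Web Appendix A5. Variances in the three designs

**Design 1.** Since $\widehat S_1(u)=\widehat S_1(\tau)$, every fitted tie weight equals one. For all four families, CTW is therefore asymptotically linear with $V_{\rm ctw}=V_1+V_2$. Regarding $S^*$ and $\omega$ as functions of $y=\Lambda_2(t)$, as $g\to0$,
$$gV_{\rm ctw}\to\int_{y_0}^{y_1}S^{*2}\omega e^{-y}\,dy.$$

The competitor estimates $\Lambda_1$ and $\theta$ from uncensored follow-up on $[0,u]$. Its equation for $\theta$ is nonsingular, since $\partial_\theta\mathcal C_\theta>0$ in the open unit square. These estimates have variances that are bounded in $g$.

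Put $\lambda^*=d\Lambda^*/dy=\omega e^{-y}/S^*$. By (7), the derivative of NB in $\Lambda_2$ is $\int A\,d\beta$, where
$$A(y)=S^*(y)^2\lambda^*(y)+\int_y^{y_1}S^{*2}\,d\lambda^*.$$
Thus $g$ times the competitor's per-arm variance tends to $\int_{y_0}^{y_1}A^2e^y\,dy$.

As $y_1\downarrow y_0$, this integral is asymptotic to $\int_{y_0}^{y_1}S^{*2}\omega^2e^{-y}\,dy$. The variance ratio therefore tends to $\omega(y_0)$, and taking the infimum over $y_0$ proves Theorem 3.2(a). The competitor's variance is also asymptotic to $J$, which proves sharpness of the second coefficient in (2).

**Design 2.** The norms of $\xi$ and of the second-margin correction are bounded in $g$. For $v>u$, (24) gives $D(v)=S_1(v)^2-(1-g)\rho$. Hence
$$gV_{\rm ctw}\to\int_s^1\frac{(v^2-\rho)^2}{v^2}\,dv\ge\int_s^1(v-s)^2\,dv=\frac{p^3}3.\tag{28}$$
Also $gV_1=(1-s^3)/3$. Letting $\Lambda_2(\tau)\to\infty$ and then $s\to1$ gives $V_{\rm ctw}/V_1\to(1-\kappa)^2$. This proves sharpness of the first coefficient in (2).

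Now fix $s$, and let $(U_1,U_2)\sim\mathcal C_\theta$ be the survival uniforms of $(T_1,T_2)$. Put $Z=U_1$ if $U_1\ge s$, and $Z=\mathcal C_\theta(s,U_2)$ otherwise. As $\Lambda_2(\tau)\to\infty$, the uncensored influence functions of the hierarchical and second-component net benefits tend to $2Z-1$ and $2U_2-1$. Thus $g$ times the competitor's per-arm variance tends to $4E(Z-U_2)^2$.

Both $Z$ and $U_2$ lie between $Z_0=\mathcal C_\theta(U_1,U_2)$ and $\max(U_1,U_2)$. By the conditional probability integral transform, $(Z_0/U_j)^{1+\theta}$ is uniform and independent of $U_j$. Therefore
$$4E(Z-U_2)^2\le4\sum_{j=1}^2E(U_j-Z_0)^2=\frac{16}{3(\theta+2)(\theta+3)}.$$
Dividing by (28) gives $e_T\le4(1-\kappa)^2/p^3$.

**Design 3.** Write $v=S_2(\tau)=1-p_2$. The probability of both events is a smooth function $\pi(p,p_2)=p(1-v^{1+\theta})+O(p^2)$. The observed minus the fitted proportion has influence function
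$$r=\delta_1\delta_2-\pi-(\delta_1-p)\,\partial_1\pi-(\delta_2-p_2)\,\partial_2\pi.$$
This is orthogonal to every score, because the population difference vanishes along each submodel. Subtracting its optimal multiple reduces the variance by $\langle\varphi,r\rangle^2/\|r\|^2$.

As $p\to0$,
$$r=\delta_1(\delta_2-1+v^{1+\theta})-p(1+\theta)v^\theta(\delta_2-p_2)+O(p\delta_1+p^2).$$
Without censoring, $\varphi$ is the probability of losing to a random opponent minus that of winning. It equals $1+O(p)$ when $\delta_1=1$ and $v-1+O(p)$ when $\delta_1=\delta_2=0$. It has mean zero, and $\|\varphi\|^2\to(1-v^3)/3$. It follows that
$$\langle\varphi,r\rangle\sim-p(1+\theta)v^{1+\theta}(1-v),\qquad \|r\|^2\sim p\,v^{1+\theta}(1-v^{1+\theta}).$$
Consequently,
$$\liminf_{p\to0}\frac{1-e_T}{p}\ge\frac{3(1+\theta)^2v^{1+\theta}(1-v)^2}{(1-v^{1+\theta})(1-v^3)}.$$
The right side tends to $1+\theta$ as $v\uparrow1$. Together with Web Appendix A4, this completes the proof of Theorem 3.4. ∎
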